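# Computing Personalized PageRank Vectors at All Precisions in Almost-Linear Local Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The local computation of a Personalized PageRank Vector depends on a teleportation parameter $\alpha$ and a precision $\epsilon$. Chen et al. [5] bound the work of FwdPush by an explored volume multiplied by factors that include $1/\alpha$ and $\log(1/\epsilon)$. We give a local algorithm, PathPush, whose bound contains neither factor and which computes the solutions for all precisions $\eta\ge\epsilon$ in one run. Let $V$ be the volume of the nodes that any push method must process at precision $\epsilon$. On every weighted directed graph, PathPush reads the adjacency lists of these nodes only. It uses $V^{1+o(1)}/\theta$ expected arithmetic operations, resolves the precision axis to a factor $1+\theta$, and keeps the invariant of FwdPush up to an entrywise relative error $1/\mathrm{poly}(V)$. We also show that a polylogarithmic dependence on $1/\theta$ would give almost-linear triangle detection.

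## 1 Introduction

A Personalized PageRank Vector (PPV) measures how close each node of a graph is to a source node, and it is a basic input to local clustering and graph learning. The standard local method is FwdPush [2], which costs $O(1/(\alpha\epsilon))$. The main theorem of Chen et al. [5, Thm. 2] gives it the instance-dependent bound

$$\frac{\operatorname{vol}(S_{1:T})}{\alpha\,\gamma_{1:T}}\log\frac{C_{\alpha,T}}{\epsilon}.\tag{1}$$

Here $\operatorname{vol}(S_{1:T})$ is the average volume pushed per epoch, $\gamma_{1:T}\le1$ is the average active share of the residual support, and $C_{\alpha,T}$ depends on the final residual support.

For undirected graphs, the factor $1/\alpha$ has since been reduced to $1/\sqrt\alpha$ [8, 22]. Li et al. [16] reach $\epsilon^{-1-o(1)}$ work when exact symmetric solves are charged nearly linear cost. However, $1/\epsilon$ can be exponentially larger than the explored volume. This leads to **Q1.** *Can the work on a directed graph be bounded in terms of the explored volume alone?*

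The right precision is also rarely known in advance, so one often wants the whole path of solutions [13, 14]. Solving each scale separately can be quadratic even with an ideal solver. On a directed path with $\alpha=1/2$, the first $k$ nodes enter the solution over $\Theta(k)$ halvings of the precision, and those solutions have $\Theta(k^2)$ nonzeros in total. Hence **Q2.** *Can all precisions be computed for about the cost of one?*

We answer both questions affirmatively, up to a subpolynomial overhead and a small relative error.

- **A bound in the volume alone.** PathPush replaces (1) by $V^{1+o(1)}$, where $V$ is at most the volume that FwdPush explores, plus a constant. The bound has no further dependence on $\alpha$, $\epsilon$ or the edge weights, not even a logarithmic one.
- **The whole path.** With $V^{1+o(1)}/\theta$ operations, it returns the sparse solutions for all $\eta\ge\epsilon$ and the precision at which each node enters, at resolution $1+\theta$.
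- **A limit on the resolution.** A polylogarithmic dependence on $1/\theta$ would detect triangles in an $m$-edge graph with $m^{1+o(1)}$ operations.

Sec. 2 reviews earlier work and Sec. 3 sets up the problem. Sec. 4 proves the main theorem using a contraction routine that is built in Sec. 5. Sec. 6 treats the resolution, and Sec. 7 concludes.

## 2 Related Work

**FwdPush and its accelerations.** The bound (1) refines the global analysis of Wu et al. [21]. On undirected graphs, Fountoulakis et al. [10] relate pushing to an $\ell_1$-regularized problem. Active-set and accelerated methods for that problem appear in [17, 20, 8, 22].

The closest work is that of Li et al. [16], for unweighted undirected graphs and one precision. They flatten the residual by recursive small solves and charge each large solve to nodes at which a quantity doubles. Our procedure Spread has the same architecture. Its potential function is different, needs no symmetry, and is combined with contraction so that the number of doublings does not depend on $\alpha$.

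**Entrywise approximation.** Retiring coordinates that are already accurate is the idea behind threshold decay [12, 9] and vertex freezing [3], and we borrow it. Farfan et al. [9] solve symmetric diagonally dominant M-matrix systems entrywise in almost-linear time. Bertram et al. [3] approximate a directed PPV within a constant factor in $O(m\log n)$ time for constant $\alpha$. Both bounds are in the size of the whole graph.

**Other related methods.** Solution paths are traced by push or stagewise steps in [13, 14]. Least feasible solutions are classical in complementarity theory [7] and for the divisible sandpile [15]. Our contraction builds on aggregation [19], the cycle hierarchy of Freidlin and Wentzell [11], and entrywise perturbation theory [18]. We use the linear solvers of [1, 6] as a black box.

## 3 Preliminary

**Notations.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed and may have loops. Node $u$ has $d_u\ge1$ out-edges, and $\operatorname{vol}(S)=\sum_{u\in S}d_u$. The edges carry arbitrary positive transition probabilities, which form a column stochastic matrix $P$. Vector inequalities are entrywise, $\|\cdot\|$ is the $\ell_1$ norm, and $e_v$ is a unit vector. We write $a\approx_\kappa b$ for $e^{-\kappa}b\le a\le e^\kappa b$.

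We count arithmetic operations and comparisons on reals. A degree query costs one operation, and reading the adjacency list of $u$ costs $d_u$. Our algorithms are always correct, and only their cost is random. The overhead is expressed by

$$\Gamma(n,\Lambda)=\Lambda\exp\sqrt{\log n\cdot\log\Lambda}\qquad(n,\Lambda\ge2).$$

It is $n^{o(1)}$ when $\Lambda=n^{o(1)}$. Raising $n$ and $\Lambda$ to constant powers turns $\Gamma$ into $\Gamma^{O(1)}$.

### 3.1 Personalized PageRank Vector

For $\alpha\in(0,1)$, let $M=I-(1-\alpha)P$ and $\Pi=\alpha M^{-1}\ge0$. The PPV of a source $s$ is $x^*=\Pi e_s$. The residual of an estimate $x$ is $r(x)=e_s-Mx/\alpha$. It satisfies the linear invariant $x+\Pi r(x)=x^*$.

### 3.2 FwdPush and the precision path

Call $x\ge0$ *feasible at precision $\eta$* if $r(x)\le\eta d$. FwdPush starts from $x=0$, raises one coordinate per push, and returns a feasible vector.

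**Lemma 1** (standard). *For every $\eta\ge0$ there is a least feasible vector $x(\eta)$. It is nonincreasing in $\eta$, and $x(0)=x^*$. Its support $S_\eta$ satisfies $\eta\operatorname{vol}(S_\eta)\le1$.*

*Proof.* Feasibility means $x\ge F(x)$ for the monotone map $F(x)=(\alpha e_s+(1-\alpha)Px-\alpha\eta d)_+$. The vector $x^*$ is feasible. By monotonicity, the infimum $x$ of all feasible vectors is feasible, and so is $F(x)$. Hence $x=F(x)$, which for $\eta=0$ gives $x=x^*$. The residual equals $\eta d$ on the support, is nonnegative elsewhere, and sums to $1-\|x\|\le1$. Finally, the feasible set grows with $\eta$. ∎

Thus FwdPush pushes every node of $S_\epsilon$, and any bound on its work is at least $\operatorname{vol}(S_\epsilon)$. On undirected graphs, $\eta\mapsto x(\eta)$ is the $\ell_1$-regularization path of [10, 14], up to a change of variables.

## 4 Locality analysis of PathPush

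**Theorem 2** (All precisions in almost-linear local time). *Let $\alpha\in(0,1)$, $\epsilon\in[0,1)$ and $0<\delta\le\theta\le1$. Put $V=\operatorname{vol}(S_\epsilon)+8$. PathPush reads only adjacency lists of nodes in $S_\epsilon$, and its expected number of operations is*

$$\frac V\theta\cdot\Gamma\Big(V,\log\frac V\delta\Big)^{O(1)}.$$

*This is $V^{1+o(1)}/\theta$ whenever $\log(1/\delta)\le V^{o(1)}$. The output has two parts.*

*(a) Step functions $\eta\mapsto\hat S_\eta$ and $\eta\mapsto\hat x(\eta)\ge0$, stored as lists of changes, such that for all $\eta\in[\epsilon,1]$,*

$$S_{(1+\theta)\eta}\subseteq\hat S_\eta\subseteq S_\eta,\qquad x\big((1+\theta)\eta\big)-\delta x^*\le\hat x(\eta)\le x(\eta).$$

*(b) A vector $r$ such that*

$$0\le r\le(1+\delta)\epsilon d,\qquad(1-\delta)x^*\le\hat x(\epsilon)+\Pi r\le x^*.$$

The proof rests on two main lemmas. Lemma 5 spreads any vector of mass thinly at almost-linear cost. Lemma 6 uses this to follow the path while paying for each node at only a few scales. We first introduce the language they share.

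### 4.1 Moves and contractions

A *chain* is a finite directed multigraph with transition probabilities $p_\xi>0$ on its edges $\xi$. States without out-edges are *terminals*, and every state must be able to reach one. The chain is *binary* if all out-degrees are at most two. Its transition matrix $Q$ acts on column vectors and has zero columns at terminals.

For a set $A$ of non-terminals, let $G_A=(I-Q_{AA})^{-1}$, padded with zeros, and let $X_A=I-(I-Q)G_A$. Then $G_A(o,u):=(G_Ae_o)_u$ is the expected number of visits to $u$ before a walk from $o$ leaves $A$. The vector $X_Ae_o$ is the law of the walk's first state outside $A$. The *exit time* of $A$ is $\max_o\|G_Ae_o\|$.

For $\mu,\nu\ge0$, we say that $\mu\to\nu$ is a *move in $A$ with loss $\lambda$* if

$$G_A\nu\le G_A\mu,\qquad e^{-\lambda}X_A\mu\le X_A\nu\le X_A\mu.$$

For example, if $y\ge0$ is supported in $A$ and $\nu=\mu-(I-Q)y\ge0$, then $\mu\to\nu$ is a move with loss zero.

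**Lemma 3.** *(i) A move in $A$ is also a move in any larger set of non-terminals. It remains one when a nonnegative vector is added to both sides. Moves compose, and their losses add.*

*(ii) A move has $\|\nu\|\le\|\mu\|$, and $\nu\le X_A\mu$ outside $A$.*

*(iii) If $g\ge0$ is superharmonic on $A$, meaning $g\ge Q^\top g$ there, then $\langle g,\nu\rangle\le\langle g,\mu\rangle$.*

*Proof.* For (i), use $G_B=G_A+G_BX_A$ and $X_B=X_BX_A$ for $B\supseteq A$. For (ii), $X_A$ is nonnegative, preserves total mass, and fixes vectors supported outside $A$. For (iii), use $\langle g,\mu\rangle=\langle g-Q^\top g,G_A\mu\rangle+\langle g,X_A\mu\rangle$. ∎

**Lemma 4** (Flush). *Let $A$ have $m$ out-edges and exit time at most $T$. Let $\mu\ge0$ be supported in $A$, and let $\lambda\in(0,1)$. In $O(m\log^{O(1)}(2mT/\lambda))$ expected operations, one can find a lossless move $\mu\to\nu$ in $A$ that leaves mass at most $\lambda\|\mu\|$ on $A$.*

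The proof is in Appendix A.

Exit times can be arbitrarily large, and we shorten them by contraction. A *contraction* of $A$ is a partition of $A$ into clusters, with weights $h_u>0$. For each cluster, the weights satisfy $\sum h_up_\xi=1$, where the sum is over the edges $\xi=(u,v)$ leaving that cluster. We put $h_u=1$ outside $A$.

The contracted chain has one state per cluster, and $\pi$ denotes the quotient map. Edges within a cluster are deleted. Every other edge $\xi=(u,v)$ *survives*, with probability $h_up_\xi$. Write $\hat G$ for visit counts in this chain. The contraction is *$\kappa$-faithful* if

$$G_B(o,u)\approx_\kappa h_u\,\hat G_{\pi B}(\pi o,\pi u)\quad\text{for all non-terminal sets }B\supseteq A,\text{ all }u\in B\text{ and all }o.\tag{2}$$

Multiplying by $p_\xi$ shows that the expected number of crossings of each surviving edge is then preserved within $e^{\pm\kappa}$. The same follows for $X_Be_o$. If $A'\supseteq A$, a contraction of $A$ followed by one of $\pi A'$ is a contraction of $A'$. The weights multiply and the faithfulness parameters add.

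The *tree chain* of a contraction replaces each cluster by a balanced binary tree with one leaf per surviving out-edge. Edges into the cluster enter the root. The branching probabilities lead to the leaf of $\xi=(u,v)$ with probability $h_up_\xi$, and $\xi$ is the only out-edge of that leaf. Observed at the roots and outside $A$, this chain is the contracted chain.

**Parameters.** Fix $n\ge8$ and an integer $\Lambda\ge C\log n$, where $C$ is a large constant. Write $\Gamma=\Gamma(n,\Lambda)$ and set

$$L=\Big\lceil\sqrt{\log(4n)/\log\Lambda}\Big\rceil,\quad b=\lceil(4n)^{1/L}\rceil,\quad\lambda=2^{-\Lambda^3},\quad T=2^{\Lambda^6},\quad W=\Lambda^8.$$

Let $k+1=2^q$ be the power of two in $[b\Lambda^9,2b\Lambda^9)$, and put $K=kW+1$ and $\kappa=K\lambda$. Then $4n\le b^L\le n^{O(1)}$ and $q=O(\Lambda)$. Both $b$ and $\Lambda^L$ are at most $\Gamma^{O(1)}$.

A *contraction routine* receives a set $A$ with $m\le4b^L$ out-edges and reads only those edges. In $m\Gamma^{O(1)}$ expected operations, it returns a $\lambda$-faithful contraction in which $\pi A$ has exit time at most $T$. Lemmas 5 and 6 assume such a routine for the chains that arise.

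### 4.2 Spreading mass locally

Capacities $c\ge0$ are given on the states and are infinite at terminals.

**Algorithm 1:** $\mathrm{Spread}_\ell(\text{chain},c,\mu)$

1. If $\ell=0$ or $\mu=0$, return $\mu$.
2. Set $N=b^\ell$, $\bar c=c+\|\mu\|/(2N)$, $\nu=\mu$ and $A=\emptyset$.
3. While the excess $w=(\nu-\bar c)_+$ has $\|w\|>\|\mu\|/(2N)$, perform a *stage*:
   - (a) Add $\operatorname{supp}w$ to $A$. Apply the routine to the image of $A$ in the current contracted chain, and build the tree chain of the combined contraction.
   - (b) Place $(1-2\kappa)\pi w$ on the roots and flush it out of the tree nodes by Lemma 4. Call the result $\mu'$.
   - (c) Let $c'=(\bar c-\nu)_+$, with $c'=0$ on tree nodes. Compute $\rho=\mathrm{Spread}_{\ell-1}(\text{tree chain},c',\mu')$.
   - (d) Send the mass of $\rho$ on tree nodes down to the leaves. Let $\sigma(\xi)$ be the mass at the leaf of $\xi$.
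   - (e) Let $\rho'=\rho|_{A^c}+\sum_\xi\sigma(\xi)e_{\operatorname{head}(\xi)}$, with heads taken in the input chain. Set $\nu=\nu-w+\rho'$.
4. Return $\nu$.

**Lemma 5** (Spreading). *On a binary chain, with $\ell\le L$ and $N=b^\ell$, the output satisfies $\nu\le c+\|\mu\|/N$. Moreover, $\mu\to\nu$ is a move in $\{v:\nu_v>c_v\}$ with loss at most $2^{-\Lambda^2}$, and only out-edges of that set are read. The expected cost is $(N+|\operatorname{supp}\mu|)\Gamma^{O(1)}$.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being immediate. Put $N'=N/b$. A subscript $j$ refers to stage $j$, and $E_j=\|w_j\|$. During the first $K$ stages the combined contraction is $\kappa$-faithful. Steps 2–4 show that stage $K$ never starts.

**Step 1: each stage is a move.** Let $B=\{v\notin A_j:\rho_v>c'_v\}$, a set of states of the input chain. The next excess is $w_{j+1}=(\rho'-c')_+$, so $B\subseteq A_{j+1}$.

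In the tree chain, $(1-2\kappa)\pi w_j\to\pi\rho'$ is a move in the union of $B$ and the tree nodes. Apply (2) at both ends and use $e^{-3\kappa}\le1-2\kappa\le e^{-2\kappa}$. This shows that $w_j\to\rho'$ is a move in $A_j\cup B$. Its loss exceeds that of the recursive call by at most $5\kappa$.

It follows that $E_j$ is nonincreasing and $\|\nu\|\le\|\mu\|$. Only excess is ever removed, so $\nu\ge\bar c$ on $A$. Hence $|A|\le2N$, and each root-to-leaf path has at most $D=O(\Lambda)$ nodes. By induction $\rho\le c'+E_j/N'$, which gives

$$\sigma_j(\xi)\le\frac{DE_j}{N'},\qquad E_{j+1}\le\|\sigma_j\|+|A_{j+1}\setminus A_j|\,\frac{E_j}{N'}.\tag{3}$$

**Step 2: few edges are unstable.** Suppose stage $K$ starts. Divide the preceding stages into $k$ windows of $W$ stages each. For window $i$, write $A^-=A_{(i-1)W+1}$ and $A^+=A_{iW+1}$.

Consider the at most $4N$ out-edges of $A_K$. Let $t(\xi)$ be the first $i\in\{1,\dots,k\}$ such that $\xi$ is absent from the contracted chain of stage $iW+1$. Put $t(\xi)=k+1$ if there is no such $i$.

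For a dyadic interval $J\subseteq\{1,\dots,k+1\}$, let $\tau^J_A(v)$ be the expected number of crossings of edges with $t(\xi)\in J$ by a walk from $v$, up to its exit from $A$. This is defined in the input chain, so it is nondecreasing in $A$. If $i<\min J$, all these edges survive at stage $iW+1$. Then (2) gives $\tau^J_{A^+}\le2T$.

In window $i$, split $\{i+1,\dots,k+1\}$ into at most $q$ dyadic intervals. Suppose $t(\xi)$ lies in one of them, $J$, and $\xi$ has head $v$. Call $\xi$ *stable* if

$$1+\tau^J_{A^+}(v)\le2\big(1+\tau^J_{A^-}(v)\big).$$

Let $Y_i$ consist of the edges with $t(\xi)=i$ and the unstable edges with $t(\xi)>i$. During window $i$, each $\sigma_j$ is supported on $Y_i$ and the stable edges.

Each $t(\xi)$ lies in $q+1$ dyadic intervals. For each of them, $1+\tau^J(v)$ can double in at most $\log_2(1+2T)$ windows before $\min J$. Therefore

$$\sum_i|Y_i|\le4N\big(1+(q+1)\log_2(1+2T)\big)=O(N\Lambda^7).\tag{4}$$

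**Step 3: stable edges carry little mass.** Fix a window, and let $E$ be its initial excess mass. Fix one of its intervals $J$, and let $H=\{\xi:t(\xi)\in J\}$. Define

$$f=\tau^J_{A^+},\qquad g=\log(1+f),\qquad g^-=\log(1+f-\tau^J_{A^-}).$$

For an edge $\xi$ with head $v$, put $g(\xi)=\log(1+\mathbf 1_H(\xi)+f(v))$. We always have $0\le g^-(v)\le g(v)\le g(\xi)$. If $\xi\in H$ is stable, then

$$1+f(v)-\tau^J_{A^-}(v)\le\tfrac12(3+f(v))\le\tfrac34(2+f(v)),$$

so $g^-(v)\le g(\xi)-\log\frac43$.

Take a stage $j$ of the window. Define $\tilde f$ like $f$, but in the tree chain of stage $j$, and let $\tilde g=\log(1+\tilde f)$. The function $\tilde f$ is superharmonic on the image of $A^+$, and by concavity so is $\tilde g$. All edges of $H$ survive at stage $j$. Thus (2) shows that $\tilde g$ is within $\kappa$ of $g(v)$ at $\pi v$, and within $\kappa$ of $g(\xi)$ at the leaf of $\xi$. Also $\tilde g\le\log(2+4T)$.

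Let $s_j$ be the mass of $\sigma_j$ on the stable edges of $H$. Since $w_{j+1}\le\rho'$,

$$\begin{aligned}
\langle g^-,w_{j+1}\rangle+s_j\log\tfrac43
&\le\sum_{v\notin A_j}\rho_vg(v)+\sum_\xi\sigma_j(\xi)g(\xi)\\
&\le\langle\tilde g,\mu'\rangle+\kappa E\\
&\le\langle g,X_{A_j}w_j\rangle+2\kappa E+\lambda E\log(2+4T)\\
&\le\langle g^-,w_j\rangle+E/W.
\end{aligned}$$

The second line applies Lemma 3(iii) to steps (c) and (d). The third holds because $\mu'\le X_{A_j}w_j$ outside $A_j$, while $\mu'$ has mass at most $\lambda E$ on tree nodes. The fourth is Jensen's inequality: from a start $v$, the mean of $f$ at the exit from $A_j$ is $f(v)-\tau^J_{A_j}(v)\le f(v)-\tau^J_{A^-}(v)$.

Summing over the window gives $\sum_js_j=O(E\log T)$. There are at most $q$ intervals $J$. Hence all stable edges together carry mass $O(\Lambda^7E)\le WE/4$ during the window.

**Step 4: counting windows.** At most $\log_2(2N)$ windows halve the excess. In any other window, (3) and Step 3 give

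$$\frac{WE}2\le\sum_jE_{j+1}\le\frac{WE}4+\frac{WD|Y_i|E}{N'}+\frac{|A^+\setminus A^-|E}{N'}.$$

So $D|Y_i|+|A^+\setminus A^-|\ge N'/4$. By (4) and $|A_K|\le2N$, there are $O(b\Lambda^8)$ such windows. This contradicts $k\ge b\Lambda^9-1$.

**Step 5: output and cost.** At termination, $\nu\le\bar c+\|w\|\le c+\|\mu\|/N$. All moves and reads took place among the at most $2N$ states with $\nu_v\ge\bar c_v>c_v$. The total loss is at most $10K^{L+1}\lambda\le2^{-\Lambda^2}$.

By Lemma 3(ii), a call enlarges the support of its input by $O(N)$ states. Thus each stage handles vectors with $O(N)$ nonzeros. Chains and capacities outside $A$ are accessed implicitly, through at most $L$ layers of search trees. Apart from scanning the input, the cost satisfies

$$\mathrm{cost}_\ell\le K\big(b^\ell\Gamma^{O(1)}+\mathrm{cost}_{\ell-1}\big).$$

Since $K\le3b\Lambda^{17}$, we get $\mathrm{cost}_\ell\le b^{\ell+1}\Lambda^{O(L)}\Gamma^{O(1)}=N\Gamma^{O(1)}$. ∎

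### 4.3 Following the path

We encode the PPV as a binary chain. Node $u$ moves to its own terminal $u'$ with probability $\alpha$. Otherwise it enters a binary tree of $2d_u-1$ *relay states*, whose leaves lead to its out-neighbors with the probabilities in $P$. The tree is built when first needed. A vector $r$ placed on the nodes is eventually absorbed as $\Pi r$.

Let $c^\eta$ equal $\eta d_u$ at node $u$, zero at relay states, and infinity at terminals. The algorithm maintains a mass vector $\nu$, a precision $\eta$, and a set of *frozen* states. It also keeps the following quantities up to date:

- the working capacity $c$, which equals $c^\eta$ except that it is infinite at frozen states;
- the excess $w=(\nu-c)_+$;
- the set $O$ of states that have ever had positive excess;
- the largest value $\bar\nu_v$ that each $\nu_v$ has taken.

A run *aborts* as soon as $|O|>n$ or $\operatorname{vol}(O\cap\mathcal V)>n$. Put $\zeta=\delta/(40n^2)$.

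**Algorithm 2:** PathPush with volume guess $n$

1. Set $\nu=e_s$ and $\eta=1$.
2. While $\eta>\epsilon$, perform a *step*:
   - (a) Let $\eta^\downarrow=\min\{\eta,\ \max\{\|w\|/\zeta,\ \max_u\nu_u/d_u\}\}$, where $u$ ranges over unfrozen nodes. Set $\eta=\max\{\epsilon,\ \eta^\downarrow/(1+\theta/3)\}$.
   - (b) While $\|w\|>\zeta\eta$, perform a *phase*. Set $E=\|w\|$. For $\ell=1,2,\dots$, until $\|w\|\le E/2$, let $\mu$ consist of the entries of $w$ above $E/b^\ell$, and set
     $$\nu=\nu-\mu+\mathrm{Spread}_\ell(\text{chain},(c-\nu)_+,\mu).$$
   - (c) Freeze every unfrozen $v\in O$ with $\zeta\bar\nu_v\ge2n\eta$.
   - (d) Record the changes to $\hat S_\eta=O\cap\mathcal V$ and $\hat x_u(\eta)=\nu_{u'}$.

The initial state is the record for $\eta=1$. At an unrecorded precision, the output is the record at the next larger one.

**Lemma 6** (Path following). *Let $\Lambda\ge C\log(n/\delta)$. A run reads only adjacency lists of nodes in $S_\epsilon$ and costs $n\Gamma^{O(1)}/\theta+O(V)$ in expectation. It does not abort if $n\ge2\operatorname{vol}(S_\epsilon)$. If it does not abort, it yields (a) and (b) of Theorem 2.*

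*Proof.* **Locality.** By Lemmas 3 and 5, $e_s\to\nu$ is always a move in $O$. Only excess is removed and $c^\eta$ only decreases, so $\nu\ge c^\eta$ on $O$. The vector $y=G_O(e_s-\nu)$ is nonnegative and supported in $O$, and

$$e_s-(I-Q)y=\nu+X_O(e_s-\nu)\ge\nu.\tag{5}$$

Define $z_u=x_u(\eta)/\alpha$ on nodes. At each relay state let $z$ be the flow it receives from its node, and let $z=0$ at terminals. Feasibility gives $e_s-(I-Q)z\le c^\eta$, so

$$(I-Q)(z-y)\ge\nu-c^\eta.$$

The right side is nonnegative on $O$, and $z-y\ge0$ outside $O$. Since $G_O\ge0$, we obtain $z\ge y$. The same inequality now shows that $\nu_v>c_v^\eta$ implies $z_v>0$.

Thus $O$ consists of nodes of $S_\eta$ and their relay states. This proves the claims about reading and aborting, and gives $\hat S_\eta\subseteq S_\eta$. At the terminal $u'$, (5) gives $\hat x_u(\eta)\le\alpha y_u\le x_u(\eta)$. By monotonicity, both upper bounds extend to unrecorded precisions.

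**Cost.** Let $\nu^\circ$ be $\nu$ with the mass on frozen states removed. Initially and at the end of each step,

$$\nu^\circ\le c^{\eta'}+w,\qquad\|w\|\le\zeta\eta'.\tag{6}$$

This holds both for $\eta'=\eta$ and for the value $\eta'=\eta^\downarrow$ computed next. After the precision is lowered, either the run aborts or $\|w\|\le2n\eta^\downarrow\le3n\eta$. So each step has $O(\Lambda)$ phases.

After iteration $\ell$ of a phase, Lemma 5 gives $w\le2E/b^\ell$ entrywise. Since $|O|\le n$ and $b^L\ge4n$, the phase ends by iteration $L$.

Suppose its last iteration is $\ell$. Just before it, $\|w\|>E/2$ and $w\le2E/b^{\ell-1}$. Entries below $E/(4n)$ sum to at most $E/4$. Hence at least $b^{\ell-1}/8$ states have $w_v\ge E/(4n)$. We charge the cost $b^\ell\Gamma^{O(1)}$ of the phase to these states. We also charge each node that has positive excess just after the precision is lowered. Each charge is $\Gamma^{O(1)}$.

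A state charged at precision $\eta$ has $\bar\nu_v\ge\zeta\eta/(4n)$. It is frozen once the precision has dropped by a factor $8n^2/\zeta^2$, which takes $O(\Lambda/\theta)$ steps. It is never charged afterwards. So there are $O(n\Lambda^2/\theta)$ charges in total.

By the choice of $\eta^\downarrow$, every step except possibly the last has a node with excess or runs a phase. It therefore makes a charge. Heaps keyed by $w_v$, $\bar\nu_v$ and $\nu_u/d_u$ find all required states at logarithmic cost each. This proves the cost bound. There are $O(n\Lambda^3/\theta)$ calls to Spread, so the total loss is at most $\zeta$.

**Accuracy.** Assume the run does not abort, and let $\bar O$ be the final set $O$. Consider the execution of (c) that freezes $v$, and let $F$ be the set frozen before it. From then on, mass never decreases on $F$ or outside $\bar O$, and the total mass never increases. Hence the mass on $\bar O\setminus F$ never exceeds its value at that moment, which is at most $\|w\|+n\eta\le2n\eta$. In particular, $\nu_v\le\zeta\bar\nu_v$ from then on.

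Some earlier mass vector dominated $\bar\nu_ve_v$, so $\bar\nu_vX_Oe_v\le X_Oe_s$. At most $n$ states are frozen. Therefore

$$(1-2n\zeta)X_Oe_s\le X_O\nu^\circ\le X_Oe_s,\qquad G_O\nu^\circ\le G_Oe_s.\tag{7}$$

For (b), take the final $\nu^\circ$ and send its relay mass on to the nodes. Let $r$ be the resulting vector on $\mathcal V$. By (6), $r\le(1+\zeta)\epsilon d$. Applying the absorption map to (7) gives $(1-\delta)x^*\le\hat x(\epsilon)+\Pi r\le x^*$.

For the lower bounds in (a), take a recorded state and $\eta'$ as in (6). Put

$$y^\circ=G_O(e_s-\nu^\circ)\ge0,\qquad\varrho=e_s-(I-Q)y^\circ=\nu^\circ+X_O(e_s-\nu^\circ).$$

By (7), $0\le\varrho-\nu^\circ\le4n\zeta X_O\nu^\circ$. By (6), $\nu^\circ$ has mass at most $2n\eta'$ on $O$ and is at most $c^{\eta'}$ outside $O$. So $\varrho$ exceeds $(1+4n\zeta)c^{\eta'}$ by total mass at most $9n^2\zeta\eta'$.

Send the relay mass of $\varrho$ on to the nodes. This changes $y^\circ$ only at relay states. The resulting vector on $\mathcal V$ is the residual of $\bar x=\alpha y^\circ|_{\mathcal V}$, and it is at most

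$$(1+13n^2\zeta)\eta'd\le(1+\delta/3)\eta'd.$$

Lemma 1 gives $\bar x\ge x((1+\delta/3)\eta')$, and hence $S_{(1+\delta/3)\eta'}\subseteq O$. At the terminals, (7) gives

$$\bar x_u=\varrho_{u'}\le\nu_{u'}+2n\zeta(X_Oe_s)_{u'}\le\nu_{u'}+\delta x^*_u.$$

For the final record take $\eta'=\epsilon$. For any other record take $\eta'=\eta^\downarrow$. Every precision $\eta$ answered by the record then satisfies $\eta'\le(1+\theta/3)\eta$. Since $(1+\delta/3)(1+\theta/3)\le1+\theta$, part (a) follows. ∎

*Proof of Theorem 2.* Run Algorithm 2 for $n=8,16,\dots$, with $\Lambda=\lceil C\log(n/\delta)\rceil$, until a run does not abort. Theorem 8 below supplies the contraction routine, because its exit time is $2^{O(\Lambda^5)}\le T$. By Lemma 6 the last guess is $O(V)$. Summing the costs of the runs proves the theorem. ∎

**Remark 7.** For a single precision, take $\theta=1$. Then $V^{1+o(1)}$ replaces (1), and part (b) replaces the stopping rule and invariant of FwdPush. The exact residual satisfies $\|r(\hat x(\epsilon))-r\|\le2\delta/\alpha$, because $\|M\|\le2$.

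Taking $\delta=\epsilon>0$ and using Lemma 1 gives cost $\epsilon^{-1-o(1)}$ on every directed graph. On unweighted undirected graphs $\Pi d=d$, so $0\le x^*-\hat x(\epsilon)\le3\epsilon d$. This recovers the bound of [16] without exact solves.

Taking $\epsilon=0$ gives the entire path. It ends in an entrywise $(1-\delta)$-approximation of $x^*$, however small $\alpha$ and the entries are.

## 5 Contraction of slowly draining sets

This section builds the routine assumed above. The symbol $\lambda$ is now a free parameter.

**Theorem 8.** *Let $A$ be a set of non-terminals with at most $m$ out-edges, where $m\ge8$, and let $\lambda\in(0,1/2)$. Reading only these edges, one can compute a $\lambda$-faithful contraction in which $\pi A$ has exit time $(m/\lambda)^{O(\log^2m)}$. The expected cost is $m\,\Gamma(m,\log(m/\lambda))^{O(1)}$.*

We need two lemmas. The first uses Sec. 4 with a trivial routine, so the argument is not circular.

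**Lemma 9** (Visit counts). *Let $B$ have at most $m$ out-edges, where $m\ge8$, and exit time at most $T_0$. Let $o\in B$ and $\gamma\in(0,1)$. All $G_B(o,v)$ can be computed within factors $e^{\pm\gamma}$ in $m\,\Gamma(m,\log(mT_0/\gamma))^{O(1)}$ expected operations.*

*Proof.* Merge the states outside $B$ into one node with a loop. Consider the PPV of $o$ with $\alpha=\gamma/(4mT_0)$. On $B$ it equals $\alpha G'e_o$, where $G'=(I-(1-\alpha)Q_{BB})^{-1}$.

Write $G=G_B$. Conditioning on the first visit to $u$ gives $G(o,u)G(u,v)\le G(u,u)G(o,v)$. Hence $G^2\le mT_0G$ entrywise, and

$$0\le G-G'=\alpha GQ_{BB}G'\le\alpha G^2\le\tfrac\gamma4G.$$

So it suffices to run Algorithm 2 with $\epsilon=0$, $\theta=1$, $\delta=\gamma/4$ and $n=2m+2$. We take $\Lambda=\lceil C\log(n/(\alpha\delta))\rceil$.

As the routine, use the partition into singletons. It only deletes loops, so it is $0$-faithful and does not increase absorption times. The initial chain has expected absorption time $O(m/\alpha)$ from every state. Each passage to a tree chain at most triples this bound. All exit times are therefore at most $3^L\cdot O(m/\alpha)\le2^{\Lambda^6}$, and Lemma 6 applies. ∎

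**Lemma 10** (Ratios suffice). *Consider a contraction of $A$. Suppose that for every non-terminal set $B\supseteq A$, every start $o$ and every cluster, there is $t\ge0$ with $G_B(o,u)\approx_\gamma t\,h_u$ throughout that cluster. Then the contraction is $6|A|\gamma$-faithful.*

The proof is in Appendix B.

*Proof of Theorem 8.* We work in rounds, and $A$ denotes the image of the original set in the current chain. We maintain *anchors* $R\subseteq A$ and a bound $T_0\ge1$ on the exit time of $U=A\setminus R$. Initially $R=A$ and $T_0=1$, and we stop when $R=\emptyset$. Put $\beta=\lceil\log_2(m+1)\rceil$ and $\gamma=\lambda/(Cm^2)$.

**Basins.** Give the anchors distinct nonzero $\beta$-bit labels. Give every state outside $A$ the label zero. Let $Y(v)$ be the first state outside $U$ on a walk from $v$.

For each bit $i$, the probabilities that bit $i$ of $Y(v)$ is one solve a linear system with matrix $I-Q_{UU}^\top$. Compute them within $1/(8\beta)$ by Fact 12. Outside $U$ they are known exactly.

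The *basin* $B_a$ of an anchor $a$ consists of the states whose $\beta$ estimates are all within $1/(4\beta)$ of the bits of $a$. Basins are disjoint, and $a\in B_a\subseteq U\cup\{a\}$. They have two further properties.

- (B1) If $v\in B_a$, then $Y(v)=a$ with probability at least $1/2$, by a union bound over the bits.
- (B2) If $v\notin B_a$, we know a bit in which $Y(v)$ differs from $a$ with probability at least $1/(8\beta)$.

**Clusters.** An *excursion* starts at $a$ and ends when it returns to $a$ or leaves $B_a$. In the second case it *escapes*. Let $\psi_v$ be its expected number of visits to $v\in B_a$ before it ends, so $\psi_a=1$. Let $q_a>0$ be the escape probability.

Redirect the edges entering $a$ to a new terminal and apply Lemma 9 to $B_a$, whose exit time is then at most $T_0+1$. This gives $\tilde\psi\approx_\gamma\psi$. Summing $\tilde\psi_up_\xi$ over the escaping edges $\xi=(u,v)$ gives $\tilde q_a\approx_\gamma q_a$.

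The edge with the largest term ends the excursion with probability at least $q_a/(2m)$. Apply (B2) to its head to obtain a bit position $i(a)$. Group the anchors by $i(a)$ and by their own bit in that position. Let $R'$ be the largest group, so $|R'|\ge|R|/(2\beta)$.

Contract $A^\circ=U\cup R'$ as follows. For each $a\in R'$, form the cluster

$$C_a=\{a\}\cup\{v\in B_a:\tilde\psi_v\ge T_0\tilde q_a/\gamma\},$$

with weights proportional to $\tilde\psi$. All other states of $A^\circ$ are singletons. Remove $R'$ from the anchors.

**Faithfulness.** Fix $B\supseteq A^\circ$, a start $o$, an anchor $a\in R'$, and $v\in B_a\setminus\{a\}$. Write $G=G_B$ and $t=G_{B\setminus\{a\}}(v,v)$. By (B1), $t\le T_0+t/2$, so $t\le2T_0$.

Visits to $v$ are of three kinds.

1. Visits during excursions from $a$ have expectation $\psi_vG(o,a)$.
2. Visits after an escape and before the next visit to $a$ have expectation at most $q_aG(o,a)\,t$.
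3. Visits before the first visit to $a$ have expectation at most $pt$, where $p$ is the probability of reaching $v$ before leaving $B$.

By (B1) and $G(a,a)\ge1/q_a$, we have $G(o,a)\ge p/(2q_a)$. Hence

$$\psi_vG(o,a)\le G(o,v)\le(\psi_v+6T_0q_a)\,G(o,a).$$

For $v\in C_a$ this gives $G(o,v)\approx_{O(\gamma)}\tilde\psi_vG(o,a)$. By Lemma 10, the round is $O(m\gamma)$-faithful.

**Exit time.** Consider the chain before this round's contraction, and stop the walk when it leaves $A^\circ$. From $a\in R'$, with probability at least $q_a/(16m\beta)$, the walk escapes along the selected edge and its first state outside $U$ differs from $a$ in bit $i(a)$. All anchors in $R'$ agree in that bit, so this state lies outside $A^\circ$. Therefore

$$q_aG_{A^\circ}(o,a)\le16m\beta\quad\text{for every }o.\tag{8}$$

So the expected number of escapes from anchors in $R'$ is at most $16m^2\beta$. The steps outside excursions from $R'$ form stretches that begin at the start or after an escape and end on leaving $U$. Their expected number is at most $T_0(1+16m^2\beta)$.

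A step of an excursion from $a$ that uses a surviving edge either escapes or has an endpoint in $B_a\setminus C_a$. Each state of $B_a\setminus C_a$ has $\psi_v\le2T_0q_a/\gamma$. By (8), the expected number of these steps, over all $a\in R'$, is $O(m^2\beta T_0/\gamma)$.

By faithfulness, $\pi A^\circ$ has exit time $O(m^2\beta T_0/\gamma)$. We take this bound as the new $T_0$.

**Summing the rounds.** Each round removes at least a $1/(2\beta)$ fraction of the anchors, so there are $O(\log^2m)$ rounds. The final exit time is $(m/\lambda)^{O(\log^2m)}$. The contracted sets are nested, so the faithfulness parameters add up to $O(m\gamma\log^2m)\le\lambda$. Basins are disjoint and the number of edges never grows. Lemma 9 and Fact 12 now give the stated cost. ∎

## 6 The dependence on the resolution

Let $\eta_u=\sup\{\eta:u\in S_\eta\}$ be the precision at which $u$ enters. Theorem 2(a) determines every $\eta_u>(1+\theta)\epsilon$ within a factor $1+\theta$. The next result explains why $\theta$ costs more than $\delta$.

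**Proposition 11.** *Triangle detection in an $m$-edge graph reduces, in $O(m)$ operations, to approximating the $\eta_u$ within a factor $1+\theta$. The instance is a weighted directed graph with $O(m)$ edges, $\alpha=1/2$ and $\theta=\Theta(m^{-11})$.*

*Proof.* Discard isolated vertices and number the others $1,2,\dots$. Create a source $s$, a sink, and nodes $a_i,b_i,c_i,u_{i,-1},u_{i,0},u_{i,1}$ for each vertex $i$. For each ordered pair of adjacent vertices $i,j$, add the edges $a_i\to b_j$, $b_i\to c_j$ and $c_i\to u_{j,l}$ for all three $l$. Join $s$ to every other node, and join every node, including the sink, to the sink.

Let $Z=Cm$ and $\omega=Z^{-3}$. Set

$$t_{a_i}=Z+4i,\qquad t_{b_i}=t_{c_i}=Z,\qquad t_{u_{i,l}}=Z+4i+l.$$

For non-sink $v$, give $s\to v$ probability $2d_v/t_v$. Give the other edges not entering the sink probability $2\omega$. Edges into the sink take the remaining probability.

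Put $z=x(\eta)/(\alpha\eta)$ and $t=z_s=(1/\eta-d_s)_+$. For $v$ other than $s$ and the sink, the fixed-point equation of Lemma 1 reads

$$z_v=\Big(d_v(t/t_v-1)+\omega\sum_{u\to v,\ u\ne s}z_u\Big)_+.$$

For $t\in[Z,2Z]$, the bracket is nonnegative at every $b_j$ and $c_j$. Hence $F_i(t)=\sum_{j\sim i}z_{c_j}$ is piecewise linear there, with slopes $O(1)$, values in $[0,Z]$, and kinks only at the points $t_{a_j}$. Its slope jumps at $t_{a_i}$ by $\omega^2d_{a_i}/t_{a_i}$ times the number of closed walks of length three at $i$. This jump is at least $Z^{-7}/2$ if $i$ lies in a triangle, and zero otherwise.

The node $u=u_{i,l}$ has degree one. It enters at the value $t^*=1/\eta_u-d_s$ for which $F_i(t^*)=(1-t^*/t_u)/\omega$. This value lies in $[t_u-2/Z,\,t_u]$.

The three entry precisions for $i$ therefore determine three points on the graph of $F_i$. The two consecutive chord slopes are equal if the jump is zero, and otherwise differ by at least half the jump. A relative error $\theta$ in the $\eta_u$ changes these slopes by $O(\theta Z^3)$. So $\theta=Z^{-11}$ distinguishes the two cases. ∎

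## 7 Discussion

Up to a subpolynomial factor, the volume that FwdPush must explore is enough to pay for a PPV and for all of its coarser approximations at constant resolution. This holds on directed graphs for every teleportation parameter.

The result has three limits. It counts arithmetic operations, and we make no claim about bit complexity. The invariant holds up to a relative error $\delta$, whereas FwdPush in exact arithmetic keeps it exactly. The overhead is large, and we report no experiments. We leave open whether the overhead in Theorem 2 can be made polylogarithmic, and what the best exponent of $1/\theta$ is.

## A The linear solver and the proof of Lemma 4

**Fact 12** ([1, Thm. 2], with the solver of [6]). *Let $Q$ be a $p\times p$ matrix with $m$ nonzero entries, all in $[0,1]$, and spectral radius below one. Let $K_0$ bound the induced $\ell_1$ and $\ell_\infty$ norms of $(I-Q)^{-1}$. Given $f$ and $\varsigma\in(0,1)$, one can compute $y$ with $\|f-(I-Q)y\|_2\le\varsigma\|f\|_2$ in $O((m+p)\log^{O(1)}(2pK_0/\varsigma))$ expected operations.*

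The published algorithm can fail. Checking the residual and repeating gives the form above. If $A$ has exit time at most $T$, then $K_0=|A|T$ is valid for both $Q_{AA}$ and its transpose.

*Proof of Lemma 4.* Assume $\mu\ne0$. Put $M_A=I-Q_{AA}$ and $t=\lambda\|\mu\|/(2|A|)$. Solve $M_Ay'=\mu-t\mathbf 1$ with residual at most $t$ in each coordinate, so that

$$\mu-2t\mathbf 1\le M_Ay'\le\mu.$$

Let $y=(y')_+$. Where $y'_u>0$, we have $(M_Ay)_u\le(M_Ay')_u\le\mu_u$. Elsewhere $(M_Ay)_u\le0$. Hence $\nu=\mu-(I-Q)y$ is nonnegative, and $\mu\to\nu$ is a lossless move.

Since $\mathbf 1^\top M_A\ge0$ and $y\ge y'$, the mass left on $A$ is at most $\mathbf 1^\top(\mu-M_Ay')\le2t|A|=\lambda\|\mu\|$. ∎

## B Proof of Lemma 10

We use the matrix-forest formula [4]. Consider forests in which every non-root state chooses one out-edge, with weight equal to the product of the chosen probabilities. Then $G_B(o,u)$ is a ratio. Its denominator is the total weight of forests with root set $B^c$. Its numerator is the total weight of forests with root set $B^c\cup\{u\}$ in which $o$ leads to $u$.

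Each forest uses at most one edge per state. So changing the probabilities at $p$ states by factors $e^{\pm\gamma'}$ changes $G_B(o,u)$ by at most a factor $e^{\pm2p\gamma'}$.

Now fix $B$ and $o\in B$, since for $o\notin B$ both sides of (2) vanish. For a cluster $C'$, let

$$F_{C'}=\sum G_B(o,u)\,p_\xi,$$

summed over the edges $\xi=(u,v)$ leaving it. The normalization of $h$ gives $F_{C'}\approx_\gamma t$. For $u\in C'$, put $h^*_u=G_B(o,u)/F_{C'}$ if $F_{C'}>0$, and $h^*_u=h_u$ otherwise. Then $h^*$ is normalized and $h^*\approx_{2\gamma}h$. For $u\in B\setminus A$, put $F_u=G_B(o,u)$.

Sum the flow conservation equations of the original chain over each cluster. The result says that $F$ solves the equations for the visit counts from $\pi o$ in the chain contracted with weights $h^*$. That solution is unique, so $F=\hat G^*_{\pi B}(\pi o,\cdot)$.

The two contracted chains differ at no more than $|A|$ states, by factors $e^{\pm2\gamma}$. Therefore

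$$G_B(o,u)=h^*_u\,\hat G^*_{\pi B}(\pi o,\pi u)\approx_{2\gamma+4|A|\gamma}h_u\,\hat G_{\pi B}(\pi o,\pi u).$$

This is (2) with parameter at most $6|A|\gamma$. ∎
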